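\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Counting Heavy Cosets and Correctable Errors\\ of Reed--Muller Codes of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the proportion of cosets of the first-order Reed--Muller code of length $N$ whose minimum weight is at least $N/2-\lambda\sqrt N/2$ equals $\exp(-Np(\lambda))$, up to an error of at most $e^{-\lambda^2/250}(1+Np(\lambda))$ in the exponent. Here $p$ is the two-sided Gaussian tail. The estimate holds for every length and every $\lambda$ above an absolute constant, so it reaches to within $O(\sqrt N)$ of the covering radius. It gives the logarithmic asymptotics of the proportion of correctable errors beyond the decoding threshold. For fixed order $r\ge2$ we show that this proportion is exponentially small in $N$ once the deviation of the weight from $N/2$ is below its critical value by a constant factor.
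\end{abstract}

\section{Introduction}

Write $N=2^n$, and let $RM(n,r)$ denote the Reed--Muller code formed by the Boolean functions of degree at most $r$ on $\F^n$. The order $r\ge1$ is fixed throughout. The distance from a function $f$ to this code is its nonlinearity $NL_r(f)$, and it is also the minimum weight of the coset of $f$. A maximum likelihood decoder corrects one error in each coset. So it is the same problem to count the cosets of minimum weight $t$, to count the functions of nonlinearity $t$, and to find the proportion $\eps_r(t)$ of errors of weight $t$ that are corrected.

For $r=1$ the cosets have been classified in five variables \cite{bw} and in six \cite{ma}. For large $n$, the centre of the distribution is known. Put
\begin{equation}\label{tc}
t_c=2^{n-1}-c\sqrt{2^{n-1}\binom nr\log2}.
\end{equation}
Almost every function has nonlinearity $t_c$ with $c=1+o(1)$. This is due to Rodier \cite{ro1,ro2} and Litsyn and Shpunt \cite{ls} for $r=1$, to Dib \cite{di} for $r=2$, and to Carlet \cite{ca} and Schmidt \cite{sc1} in general. The decoding threshold is at the same place: $\eps_r$ tends to $1$ at weight $t_c$ if $c>1$, and to $0$ if $c<1$. Helleseth, Kl\o ve and Levenshtein \cite{hkl} proved this for $r\le2$, and Dib and Rodier \cite{dr} for every fixed $r$.

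These results do not say how many cosets lie beyond the threshold. For $r=1$ this is a long range, because the covering radius is $N/2-(1/2+o(1))\sqrt N$ \cite{sc2}. It is also the range of the highly nonlinear functions wanted in cryptography. The counting argument of \cite{dr} bounds $\eps_1$ at weight $t_c$ by $N^{-(1-c^2)+o(1)}$, and the tail bound of \cite[Th\'eor\`eme 4.2]{ro1} is also a power of $N$. In the other direction, Spencer's method \cite{sp} produces exponentially many functions of nonlinearity $N/2-O(\sqrt N)$. To our knowledge, no asymptotic formula was known in this range, even for the logarithm of the proportion.

Our main result, Theorem \ref{thm1}, gives such a formula for $r=1$. It applies to all weights $N/2-\lambda\sqrt N/2$ with $\lambda$ above an absolute constant, and its relative error is exponentially small in $\lambda^2$. In particular, for fixed $0<c<1$,
\[
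\log\eps_1(\lceil t_c\rceil)\sim-\frac{N^{1-c^2}}{c\sqrt{\pi\log N}} .
\]
Higher orders behave differently. For fixed $r\ge2$ and $0<c<1$, Theorem \ref{thm2} shows that $\eps_r(\lceil t_c\rceil)$ is exponentially small in $N$.

The formula for $r=1$ is the one we would get if the $N$ Walsh coefficients of a random function were independent Gaussian variables. But they are determined by only $N$ bits, and we need events of probability $e^{-\Theta(N)}$. The lack of independence was pointed out by Rodier \cite[\S5.5]{ro1} as the obstacle to a large deviation analysis of the spectrum. Marinari, Parisi and Ritort \cite{mpr} proposed, as a heuristic, to replace a Fourier transform by a random unitary transform. Results of this kind have been proved for statistics of fixed degree; see \cite{gjkp}. Our Theorem \ref{thm3} is an independence statement for a product over all $N$ coefficients, valid for smooth factors close to $1$ that satisfy four moment conditions. Its proof uses Cauchy's formula in many variables, with radii chosen one after another.

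\section{Presentation}

Logarithms are natural. The letter $C$ denotes positive absolute constants, not always the same. For $v,w\in\C^N$ we write $v\cdot w=\sum_xv_xw_x$, without conjugation, and $|v|$ for the Hermitian norm.

\subsection{Cosets and correctable errors}

The weight of a coset is the least weight of its elements. One element of that weight is chosen in each coset, and the chosen elements are the correctable errors. Thus there are $\eps_r(t)\binom Nt$ cosets of weight $t$. We will use the following fact, which holds for every binary linear code.

\begin{lem}[{\cite[Lemma 2]{hkl}}]\label{mono}
The function $t\mapsto\eps_r(t)$ is nonincreasing on $\{0,\dots,N\}$.
\end{lem}

\subsection{The probability}

The Boolean function $f$ is uniformly distributed, and $F=(-1)^f\in\{\pm1\}^N$. The vectors $e_a=(N^{-1/2}(-1)^{a\cdot x})_{x\in\F^n}$, for $a\in\F^n$, are an orthonormal basis. The normalized Walsh coefficients $\hat f(a)=e_a\cdot F$ satisfy
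\begin{equation}\label{pars}
\sum_a\hat f(a)^2=N,\qquad NL_1(f)=\frac N2-\frac{\sqrt N}2\max_a|\hat f(a)|.
\end{equation}
We denote by $G$ a standard Gaussian variable, and put $p(\lambda)=P(|G|>\lambda)$.

\subsection{A norm}

For $u:\R\to\C$ let
\[
\|u\|=\inf\int_\C(1+|\zeta|)^{20}e^{2(\re\zeta)^2}\,d|\pi|(\zeta),
\]
where $\pi$ runs over the complex measures with $u(y)=\int e^{\zeta y}d\pi(\zeta)$ for all $y$. The next lemma shows that a smooth function has small norm if it is small on a long interval around $0$, even if it is not small further out.

\begin{lem}\label{norm}
If $u$ is smooth, $u$ and all its derivatives are bounded, and $b\ge1$, then
\[
\|u\|\le Cb^{42}e^{2b^2}\sum_{m=0}^{22}\int_\R|u^{(m)}(y)|e^{-b|y|}\,dy .
\]
\end{lem}

\begin{proof}
The function $h(y)=u(y)/\cosh(by)$ is a Schwartz function. So $h(y)=\int\tilde h(t)e^{ity}dt$, with $|\tilde h(t)|\le C(1+|t|)^{-22}\sum_{m\le22}\int|h^{(m)}|$. Then
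\[
u(y)=\frac12\int\tilde h(t)\big(e^{(b+it)y}+e^{(-b+it)y}\big)dt,
\]
which gives $\|u\|\le Cb^{20}e^{2b^2}\sum_{m\le22}\int|h^{(m)}|$. The derivatives of $1/\cosh(by)$ of order at most $22$ are bounded by $Cb^{22}e^{-b|y|}$. Leibniz's rule finishes the proof.
\end{proof}

\section{The results}

\begin{thm}\label{thm1}
There is an absolute constant $\lambda_0$ such that, for all $n\ge1$ and all $\lambda\ge\lambda_0$,
\[
\left|\log P\Big(NL_1(f)\ge\frac N2-\frac{\lambda\sqrt N}2\Big)+Np(\lambda)\right|\le e^{-\lambda^2/250}\big(1+Np(\lambda)\big).
\]
\end{thm}

Let $H_2(x)=-x\log_2x-(1-x)\log_2(1-x)$.

\begin{thm}\label{thm2}
Fix $r\ge2$ and $0<c<1$. As $n\to\infty$, the number of Boolean functions with $NL_r(f)\ge t_c$ is at most $2^{(H_2(c/2)+o(1))N}$.
\end{thm}

Theorem \ref{thm1} will be deduced from the following statement.

\begin{thm}\label{thm3}
There is an absolute constant $K$ with the following property. Suppose that $\|u\|<\infty$ and that $\E[G^mu(G)]=0$ for $m=0,1,2,3$. Then for all $n\ge1$ and $1\le s\le N$,
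\begin{equation}\label{coef}
\Big|\sum_{S\subset\F^n,\ \#S=s}\E\prod_{a\in S}u(\hat f(a))\Big|\le(K\|u\|)^s .
\end{equation}
In particular, if $K\|u\|\le1/2$, then
\[
\Big|\E\prod_{a\in\F^n}\big(1+u(\hat f(a))\big)-1\Big|\le2K\|u\| .
\]
\end{thm}

Theorem \ref{thm3} also gives the exact exponential rate for functions whose spectrum follows a prescribed smooth law close to the Gaussian law (Corollary \ref{sanov}). The consequences for decoding are in Section \ref{capa}. The proofs of Theorems \ref{thm1} and \ref{thm3} use only that the $e_a$ form an orthonormal basis with entries $\pm N^{-1/2}$, so they apply to every Hadamard matrix.

\medskip\noindent{\bf Remark.}
For fixed $\lambda\ge\lambda_0$, Theorem \ref{thm1} gives the exponential rate within a factor $1\pm e^{-\lambda^2/250}$, not exactly. We do not determine the rate for $1\le\lambda<\lambda_0$, where $\lambda=1$ is the problem of counting bent functions. Theorem \ref{thm2} is only an upper bound, and does not decide whether the functions it counts exist.

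\section{Proof of Theorem \ref{thm3}. Independence of the Walsh coefficients}

The second assertion follows from (\ref{coef}) by expanding the product. In (\ref{coef}) there are up to $(eN/s)^s$ sets, so we must gain a factor of order $s/N$ for each element of $S$. The moment conditions turn each factor $u$ into a fourth derivative, and Cauchy's formula with radius $(N/s)^{1/4}$ would give that gain. This radius is too large for structured sets such as subspaces. We will therefore reveal $S$ one element at a time, and show by Parseval's identity that few choices of the next element require a smaller radius.

\subsection{Use of the moment conditions}

Fix $B>\|u\|$. For $\zeta\in\C$ put
\[
D_\zeta(y)=\frac{\partial^4}{\partial z^4}\Big|_{z=0}\exp\big((\zeta+z)y-\zeta z-z^2/2\big).
\]

\begin{lem}\label{repr}
There is a complex measure $\mu$ on $\C$ such that
\[
u(y)=\int D_\zeta(y)\,d\mu(\zeta),\qquad\int(1+|\zeta|)^{16}e^{\frac32(\re\zeta)^2}d|\mu|(\zeta)\le B.
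\]
\end{lem}

\begin{proof}
Take a measure $\pi$ representing $u$ for which the integral in the definition of the norm is at most $B$. Let $He_m$ be the monic Hermite polynomials. Since $\E[He_m(G)e^{\zeta G}]=\zeta^me^{\zeta^2/2}$, the moment conditions and Fubini's theorem give $\int\zeta^me^{\zeta^2/2}d\pi=0$ for $m\le3$.

The fourth derivative of $\zeta\mapsto e^{\zeta y-\zeta^2/2}$ is $e^{-\zeta^2/2}D_\zeta(y)$. Taylor's formula for this function, multiplied by $e^{\zeta^2/2}$, reads
\[
e^{\zeta y}=e^{\zeta^2/2}\sum_{m=0}^3\frac{He_m(y)\zeta^m}{m!}
+\frac{\zeta^4}6\int_0^1(1-\tau)^3e^{(1-\tau^2)\zeta^2/2}D_{\tau\zeta}(y)\,d\tau .
\]
The sum disappears on integration against $\pi$. Take for $\mu$ the image of $\frac16\zeta^4(1-\tau)^3e^{(1-\tau^2)\zeta^2/2}d\pi\,d\tau$ under $(\zeta,\tau)\mapsto\tau\zeta$. The bound follows from $|e^{(1-\tau^2)\zeta^2/2}|\le e^{(\re\zeta)^2/2}$.
\end{proof}

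For $j\ge0$ let $\mu_j$ be the restriction of $\mu$ to $\{2^j\le1+|\zeta|<2^{j+1}\}$. Then
\begin{equation}\label{mass}
\int e^{\frac32(\re\zeta)^2}d|\mu_j|(\zeta)\le2^{-16j}B .
\end{equation}
Given distinct $a_1,\dots,a_s\in\F^n$ and given $\zeta_1,\dots,\zeta_s\in\C$, consider the entire function
\[
\Gamma(z_1,\dots,z_s)=\E\prod_{l=1}^s\exp\big((\zeta_l+z_l)\hat f(a_l)-\zeta_lz_l-z_l^2/2\big).
\]
By Lemma \ref{repr}, the sum in (\ref{coef}) is $\frac1{s!}\sum_{j_1,\dots,j_s\ge0}T(j_1,\dots,j_s)$, where
\[
T(j_1,\dots,j_s)=\sum_{a_1,\dots,a_s\text{ distinct}}\int\partial_1^4\cdots\partial_s^4\Gamma(0)\ d\mu_{j_1}(\zeta_1)\cdots d\mu_{j_s}(\zeta_s).
\]
As $s^s\le e^ss!$ and $B>\|u\|$ is arbitrary, it suffices to prove the next proposition.

\begin{prop}\label{main}
We have $|T(j_1,\dots,j_s)|\le(CsB)^s\,2^{-j_1-\dots-j_s}$.
\end{prop}

\subsection{Three inequalities}

For $z\in\C$, $v\in\C^N$ and $\beta\in\R$ put
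\[
\varphi(z)=\sqrt{1+|z|^2}-1,\qquad
\Phi(v)=\Big(\sum_x\varphi(v_x)^2\Big)^{1/2},\qquad
\sigma(\beta)=\sin\beta\cos\beta .
\]
The function $\varphi$ is nonnegative, convex and $1$-Lipschitz. Hence $\Phi^2$ is convex, and $\Phi(v+v')\le\Phi(v)+|v'|$. We also have
\begin{equation}\label{phi}
\min(|z|^2,|z|^4)\le9\varphi(z)^2 .
\end{equation}

\begin{lem}\label{cosh}
For $\alpha,\beta\in\R$ and $z\in\C$,
\[
\log|\cosh(\alpha+i\beta+z)|\le\re\Big(\frac{z^2}2+\alpha z+i\sigma(\beta)z\Big)+\frac32\alpha^2-\frac14\sin^2\beta+72\varphi(z)^2 .
\]
\end{lem}

\begin{proof}
Write $z=x+iy$, $X=\alpha+x$ and $Y=\beta+y$. We have $|\cosh(X+iY)|^2=\cosh^2X-\sin^2Y$ and $\cosh^{-2}X\ge1-X^2$. Hence
\[
\log|\cosh(X+iY)|\le\tfrac12X^2-\tfrac12\sin^2Y+\tfrac12X^2\sin^2Y .
\]
The last term is at most $\alpha^2+x^2\sin^2Y$. For some $\beta'$ between $\beta$ and $Y$, Taylor's formula gives
\[
\tfrac12\sin^2Y=\tfrac12\sin^2\beta+y\sigma(\beta)+\tfrac12y^2-y^2\sin^2\beta' .
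\]
So the left side of the lemma exceeds the real part on its right side by at most
\[
\tfrac32\alpha^2-\tfrac12\sin^2\beta+|z|^2\min\big(1,\,2\sin^2\beta+2|z|^2\big).
\]
If $|z|^2\le1/8$, the last term is at most $\frac14\sin^2\beta+2|z|^4$. Otherwise it is at most $|z|^2\le8\min(|z|^2,|z|^4)$. Now use (\ref{phi}).
\end{proof}

\begin{lem}\label{rest}
For $\beta,\gamma\in\R$ and $z\in\C$,
\[
|z|\,|\sigma(\beta)-\sigma(\beta-\gamma)-\gamma|\le18\varphi(z)^2+4\sin^2\beta+4\gamma^2 .
\]
\end{lem}

\begin{proof}
Put $d=|\sin\beta|+|\gamma|$. Since $\sigma'=1-2\sin^2$, the second factor on the left is at most $2\min(d,d^3)$. If $|z|\le d$, the product is at most $2d^2$. Otherwise it is at most $2\min(|z|^2,|z|^4)$.
\end{proof}

\begin{lem}\label{step}
For $v\in\C^N$ define $g(v)\in\C^N$ by $g(v)_x=2\varphi(v_x)v_x/\sqrt{1+|v_x|^2}$. Then $|g(v)|\le2\Phi(v)$, and for all $a\in\F^n$ and $\xi\in\C$,
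\[
\Phi(v+\xi e_a)^2\le\Phi(v)^2+|\xi|\,|e_a\cdot g(v)|+\frac{5|\xi|^2\Phi(v)}{\sqrt N}+\frac{|\xi|^4}{2N}.
\]
\end{lem}

\begin{proof}
The first bound is immediate. For $z,h\in\C$ put $d=\re(\bar hz)/\sqrt{1+|z|^2}$. Concavity of the square root gives $0\le\varphi(z+h)\le\varphi(z)+d+|h|^2/2$. Moreover $d^2\le2\varphi(z)|h|^2$. Squaring, we get
\[
\varphi(z+h)^2\le\varphi(z)^2+2\varphi(z)d+5\varphi(z)|h|^2+|h|^4/2 .
\]
Take $z=v_x$ and $h=\xi e_a(x)$, sum over $x$, and use $\sum_x\varphi(v_x)\le\sqrt N\,\Phi(v)$.
\end{proof}

\subsection{Choice of the radii}

The function $T$ is symmetric, so we may assume that $j_1\ge\dots\ge j_s$. Define real vectors $\alpha$, $\beta$ and, for each $j\ge0$, $\beta^j$ and $\gamma^j$ by
\[
\alpha+i\beta=\sum_l\zeta_le_{a_l},\qquad
\beta^j=\sum_{l:\,j_l>j}(\im\zeta_l)e_{a_l},\qquad\gamma^j=\beta-\beta^j .
\]
Put $R=\sum_x\sin^2\beta_x$ and $R_j=\sum_x\sin^2\beta^j_x$. We apply $\sigma$ to vectors coordinatewise. Then
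\begin{equation}\label{Rj}
|\gamma^j|^2\le4^{j+1}s,\qquad|\sigma(\beta^j)|^2\le R_j\le2R+2|\gamma^j|^2 .
\end{equation}
Let $\kappa_j=8^{-j}/40$, so that $\sum_j\kappa_j=1/35$.

Let $\omega_1,\dots,\omega_s$ be independent and uniform on the unit circle. We define $\xi_1,\dots,\xi_s$ successively. At step $l$, with $j=j_l$, put
\begin{align*}
v_l&=\sum_{m<l,\ j_m=j,\ |\xi_m|>1}\xi_me_{a_m},\\
\rho_l(a)&=\min\Big\{1,\ \max\big((s/N)^{1/4},\ |e_a\cdot g(v_l)|,\ |e_a\cdot\sigma(\beta^j)|\big)\Big\}\qquad(a\in\F^n),\\
\xi_l&=\omega_l/\rho_l(a_l),\qquad z_l=\kappa_j\xi_l .
\end{align*}
Because the $j_l$ are nonincreasing, we have the following property.
\begin{quote}
$(*)$ The function $\rho_l$ and the number $R_{j_l}$ depend only on the triples $(a_m,\zeta_m,\omega_m)$ with $m<l$.
\end{quote}
In particular $|z_l|$ does not depend on $\omega_l,\dots,\omega_s$. We can thus apply Cauchy's formula to $z_s$, then to $z_{s-1}$, and so on. This gives
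\begin{equation}\label{cauchy}
\partial_1^4\cdots\partial_s^4\Gamma(0)=24^s\,\E_\omega\Big[\Gamma(z_1,\dots,z_s)\prod_lz_l^{-4}\Big].
\end{equation}

\begin{lem}\label{radii}
Put $w^j=\sum_{l:\,j_l=j}\xi_le_{a_l}$. For all $j$ and $l$,
\[
\Phi(w^j)\le7\sqrt s,\qquad|w^j\cdot\sigma(\beta^j)|\le s+R_j,\qquad\sum_a\rho_l(a)^4\le145s+R_{j_l}.
\]
\end{lem}

\begin{proof}
We always have $|\xi_l|\ge1$. If $|\xi_l|>1$, then
\begin{equation}\label{soft}
|\xi_l|^4\le N/s,\qquad|\xi_l|\,|e_{a_l}\cdot g(v_l)|\le1,\qquad|\xi_l|\,|e_{a_l}\cdot\sigma(\beta^{j_l})|\le1 .
\end{equation}
If also $\Phi(v_l)\le6\sqrt s$, Lemma \ref{step} shows that adding $\xi_le_{a_l}$ to $v_l$ increases $\Phi^2$ by at most $1+30+\frac12<36$. There are at most $s$ additions. By induction, $\Phi\le6\sqrt s$ at every $v_l$, and also at the sum of all the terms of $w^j$ with $|\xi_l|>1$. The other terms of $w^j$ are orthonormal, so their sum has norm at most $\sqrt s$. This proves the first inequality.

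For the second, a term of $w^j\cdot\sigma(\beta^j)$ with $|\xi_l|>1$ has modulus at most $1$, by (\ref{soft}). A term with $|\xi_l|=1$ has modulus at most $1+|e_{a_l}\cdot\sigma(\beta^j)|^2$. Sum these bounds and use (\ref{Rj}).

Finally,
\[
\rho_l(a)^4\le s/N+|e_a\cdot g(v_l)|^2+|e_a\cdot\sigma(\beta^{j_l})|^2 .
\]
By Parseval's identity, the sum over $a$ is at most $s+4\cdot36s+R_{j_l}$.
\end{proof}

\subsection{Evaluation of $\Gamma$}

\begin{lem}\label{gam}
With this choice of $z_1,\dots,z_s$,
\[
|\Gamma(z_1,\dots,z_s)|\le C^s\prod_{l=1}^s\exp\Big(\frac32(\re\zeta_l)^2-\frac{\kappa_{j_l}R_{j_l}}s\Big).
\]
\end{lem}

\begin{proof}
Put $w=\sum_lz_le_{a_l}=\sum_j\kappa_jw^j$. The $F_x$ are independent signs and the $e_{a_l}$ are orthonormal, so
\[
\Gamma=\exp\big(-(\alpha+i\beta)\cdot w-w\cdot w/2\big)\prod_x\cosh(\alpha_x+i\beta_x+w_x).
\]
Lemma \ref{cosh} gives
\begin{equation}\label{logG}
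\log|\Gamma|\le\tfrac32|\alpha|^2-\tfrac14R+72\Phi(w)^2+\sum_j\kappa_j\big|w^j\cdot(\sigma(\beta)-\beta)\big| .
\end{equation}
By convexity and Lemma \ref{radii}, $\Phi(w)^2\le49s$. Since $w^j\cdot\beta^j=0$, we have
\[
w^j\cdot(\sigma(\beta)-\beta)=w^j\cdot\sigma(\beta^j)+w^j\cdot\big(\sigma(\beta)-\sigma(\beta-\gamma^j)-\gamma^j\big).
\]
Lemmas \ref{rest} and \ref{radii} bound its modulus by $s+R_j+18\cdot49s+4R+4|\gamma^j|^2$. We write $R_j=2R_j-R_j$ and apply (\ref{Rj}) to the term $2R_j$. This gives
\[
\big|w^j\cdot(\sigma(\beta)-\beta)\big|\le8R+C4^js-R_j .
\]
Now $8\sum_j\kappa_j<1/4$, and $\sum_j\kappa_j4^j$ converges. Hence (\ref{logG}) implies
\[
\log|\Gamma|\le\tfrac32|\alpha|^2+Cs-\sum_j\kappa_jR_j .
\]
To conclude, note that $|\alpha|^2=\sum_l(\re\zeta_l)^2$, and that each $j$ occurs at most $s$ times among the $j_l$.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm3}}

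By (\ref{cauchy}) and Lemma \ref{gam}, $|T(j_1,\dots,j_s)|$ is at most $C^s$ times
\[
\sum_{a_1,\dots,a_s\text{ distinct}}\int\E_\omega\prod_{l=1}^s\Big[\kappa_{j_l}^{-4}\rho_l(a_l)^4\,e^{-\kappa_{j_l}R_{j_l}/s}\,e^{\frac32(\re\zeta_l)^2}\Big]\prod_{l=1}^sd|\mu_{j_l}|(\zeta_l).
\]
We sum and integrate over $(a_l,\zeta_l,\omega_l)$ for $l=s,s-1,\dots,1$, in this order. By $(*)$, the factors of index less than $l$ are constant during step $l$. With $j=j_l$, Lemma \ref{radii} gives
\[
\sum_a\rho_l(a)^4\le145s\,(1+R_j/s)\le145s\,\kappa_j^{-1}e^{\kappa_jR_j/s}.
\]
Together with (\ref{mass}), this shows that step $l$ contributes at most
\[
145s\,\kappa_j^{-5}\,2^{-16j}B=145\cdot40^5\,sB\,2^{-j},
\]
whatever the values of the earlier variables. This proves Proposition \ref{main}, and with it Theorem \ref{thm3}. \qed

\section{Proof of Theorem \ref{thm1}. Heavy cosets of the first-order code}

In this section $\lambda$ is larger than a suitable absolute constant, and the constants implied by $O$ are absolute. Put $p=p(\lambda)$ and $\eta=e^{-\lambda^2/200}$.

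\subsection{A smooth cut-off}\label{cut}

Let $\ell$ be either $\lambda-\eta$ or $\lambda$. Choose a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\ell,\ell]$, vanishes outside $[-\ell-\eta,\ell+\eta]$, and satisfies $|\chi^{(m)}|\le C\eta^{-m}$ for $m\le22$.

The function $\chi-1$ does not satisfy the moment conditions. We correct it by a factor $e^{\theta(y^2-1)}$, whose product over all the Walsh coefficients is $1$ by (\ref{pars}). Put
\[
J(\theta)=\E\big[\chi(G)e^{\theta(G^2-1)}\big].
\]

\begin{lem}\label{tilt}
There is a real $\theta=O(\lambda^2p)$ with $J'(\theta)=0$. For this $\theta$,
\[
\log J(\theta)=-p\,(1+O(\lambda\eta)).
\]
\end{lem}

\begin{proof}
The usual estimates for the Gaussian tail give $p(\lambda\pm\eta)=p\,(1+O(\lambda\eta))$. Hence $J(0)=1-p\,(1+O(\lambda\eta))$. They also give
\[
J'(0)=-\E\big[(G^2-1)(1-\chi(G))\big]=O(\lambda^2p).
\]
On $[-1,1]$ the function $J''$ is bounded below by a positive absolute constant, as one sees from the contribution of $|G|\le1/2$. So $J'$ vanishes at some $\theta=O(\lambda^2p)$. By convexity, $J(0)+\theta J'(0)\le J(\theta)\le J(0)$. Thus $J(\theta)=J(0)+O(\lambda^4p^2)$, and the lemma follows because $\lambda^4p\le\eta$.
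\end{proof}

\begin{lem}\label{small}
Let $q(y)=\chi(y)e^{\theta(y^2-1)}/J(\theta)$ and $u=q-1$. Then $\E[G^mu(G)]=0$ for $m\le3$, and $\|u\|\le e^{-\lambda^2/100}$.
\end{lem}

\begin{proof}
The condition for $m=0$ is the definition of $J$, and the one for $m=2$ then follows from $J'(\theta)=0$. The other two hold because $u$ is even.

Let $m\le22$. By Lemma \ref{tilt}, $|u^{(m)}(y)|\le C\lambda^4p$ for $|y|\le\ell$. For $|y|\ge\ell$ we have $|u^{(m)}(y)|\le C\eta^{-22}$. Lemma \ref{norm} with $b=\lambda/4$ gives
\[
\|u\|\le C\lambda^{42}e^{\lambda^2/8}\big(\lambda^4e^{-\lambda^2/2}+\eta^{-22}e^{-\lambda^2/4}\big).
\]
Since $\frac18+\frac{22}{200}-\frac14=-\frac3{200}$, this is at most $e^{-\lambda^2/100}$ for large $\lambda$.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm1}}

By (\ref{pars}), Lemma \ref{small} and Theorem \ref{thm3},
\[
\E\prod_a\chi(\hat f(a))=J(\theta)^N\,\E\prod_aq(\hat f(a))=J(\theta)^N\big(1+O(e^{-\lambda^2/100})\big).
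\]
By Lemma \ref{tilt}, the logarithm of this quantity is
\[
-Np+O(\lambda\eta Np)+O(e^{-\lambda^2/100}).
\]
The event in the theorem is $\max_a|\hat f(a)|\le\lambda$. Its probability lies between the values of $\E\prod_a\chi(\hat f(a))$ for $\ell=\lambda-\eta$ and for $\ell=\lambda$. For large $\lambda$ the two error terms add up to at most $e^{-\lambda^2/250}(1+Np)$. \qed

\subsection{A corollary of Theorem \ref{thm3}. Functions with a prescribed spectrum}

Let $q\ge0$ be any smooth even function with compact support such that
\[
\E q(G)=\E[G^2q(G)]=1,\qquad K\|q-1\|<1/4.
\]
Section \ref{cut} gives examples. Let $Y$ have density $q$ with respect to the law of $G$. Let $A_\delta$ be the set of $f$ for which the empirical law of the $N$ numbers $|\hat f(a)|$ is within L\'evy distance $\delta$ of the law of $|Y|$.

\begin{cor}\label{sanov}
As $\delta\to0$, both the upper and the lower limit in $n$ of $N^{-1}\log P(A_\delta)$ tend to $-\E\log q(Y)$.
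\end{cor}

\begin{proof}
Let $Q$ be the probability on Boolean functions with density proportional to $\prod_aq(\hat f(a))$. By Theorem \ref{thm3} the normalizing constant lies in $[1/2,3/2]$.

Let $h$ be an even polynomial with $\E h(Y)=\E[Y^2h(Y)]=0$. For small real $z$, Theorem \ref{thm3} applies to $q(1+zh)-1$, and gives $\E_Q\prod_a(1+zh(\hat f(a)))\le3$. On the support of $q$ we have $\log(1+zh)\ge zh-C_hz^2$, with $C_h$ independent of $z$. Markov's inequality, used for both signs of $z$, shows that $N^{-1}\sum_ah(\hat f(a))\to0$ in $Q$-probability. In view of (\ref{pars}), all even moments of the empirical law therefore converge to those of $Y$. The support is compact, so $Q(A_\delta)\to1$.

For $0<\tau<1/2$ put $q_\tau=(1-\tau)q+\tau$. By Theorem \ref{thm3},
\[
\tfrac12(1-\tau)^NQ(A_\delta)\le\E\Big[1_{A_\delta}\prod_aq_\tau(\hat f(a))\Big]\le\tfrac32 .
\]
The function $\log q_\tau$ is bounded and continuous. So, uniformly on $A_\delta$, the average $N^{-1}\sum_a\log q_\tau(\hat f(a))$ tends to $\E\log q_\tau(Y)$ as $\delta\to0$. Let $n\to\infty$, then $\delta\to0$, then $\tau\to0$.
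\end{proof}

\section{Proof of Theorem \ref{thm2}. Heavy cosets for higher orders}

We will show that, for most sign vectors $F$, the convex hull of the codewords contains a point close to a certain multiple of $F$. A function that correlates little with every codeword must then be far from most sign vectors, and there are few such functions.

Put $M=\binom nr$ and $\lambda_r=\sqrt{2M\log2}$, so that $t_c=N/2-c\lambda_r\sqrt N/2$. Fix $b$ with $c<b<1$, and put $\theta=b\lambda_r/\sqrt N$. In this section $n$ is large, and implied constants may depend on $r$ and $b$. Let $X=(-1)^g$, where $g$ is uniform in $RM(n,r)$, and put
\[
L_X(F)=\prod_x(1+\theta X_xF_x),\qquad L(F)=\E_XL_X(F).
\]
Thus $L$ is the density of the received word when a random codeword is sent over the binary symmetric channel with error probability $(1-\theta)/2$.

\subsection{The received word is almost uniform}

We need a consequence of the weight bound of Kaufman, Lovett and Porat \cite{klp}. It is stated in this form in \cite[Lemma 3]{dr}, following \cite{sc1}.

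\begin{lem}\label{weights}
Fix $r$ and $\delta>0$. For large $n$, at most $2^{\delta M}$ words $g\in RM(n,r)$ satisfy $|wt(g)-N/2|\ge N/(2M)$.
\end{lem}

The next proof uses the truncation that is usual in channel resolvability \cite{hv}. See \cite{ba} for a related use of the dual distance.

\begin{prop}\label{flat}
For $r\ge2$ we have $\E_F|L(F)-1|=o(1/N)$.
\end{prop}

\begin{proof}
Put $\delta=(1-b)^2/2$. Since $r\ge2$, the number $2^{-\delta M}$ tends to $0$ faster than any power of $1/N$.

Let $L'_X(F)$ equal $L_X(F)$ if $X\cdot F\le\lambda_r\sqrt N$, and $0$ otherwise. Put $L'=\E_XL'_X$. Under the density $L_X$, the $X_xF_x$ are independent signs of mean $\theta$. Hoeffding's inequality gives
\begin{equation}\label{trunc}
\E_F(L-L')\le e^{-(1-b)^2\lambda_r^2/2}=2^{-2\delta M}.
\end{equation}
From $L_X(F)=(1-\theta^2)^{N/2}\exp((X\cdot F)\artanh\theta)$ we also get
\begin{equation}\label{sup}
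L'_X\le2\exp\big((b-b^2/2)\lambda_r^2\big)=2\cdot2^{(1-2\delta)M}.
\end{equation}

Let $X'$ be an independent copy of $X$, and put $W=X\cdot X'$. We split $\E_F(L')^2=\E_{X,X'}\E_F[L'_XL'_{X'}]$ according to the size of $W$. By Lemma \ref{weights}, the event $|W|\ge N/M$ has probability at most $2^{(\delta-1)M}$. By (\ref{sup}), it contributes at most $2\cdot2^{-\delta M}$.

For the other pairs we use, with $\tau=\artanh(\theta^2)$,
\[
\E_F[L_XL_{X'}]=\prod_x(1+\theta^2X_xX'_x)=\frac{e^{\tau W}}{\cosh^N\tau}.
\]
The law of $W$ is symmetric, and $|\tau W|\le2$ when $|W|<N/M$. So these pairs contribute at most
\[
\frac1{\cosh^N\tau}\,\E\Big[1+\frac{(\tau W)^2}2+\frac{(\tau W)^4}{24}+(\tau W)^6\Big].
\]
The dual code has minimum distance $2^{r+1}\ge8$. Hence the first seven moments of $W$ are those of a sum of $N$ independent signs, and the expectation is at most $\cosh^N\tau+15\tau^6N^3$.

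Altogether $\E_F(L')^2\le1+O(M^6/N^3)$. With (\ref{trunc}) this gives $\E_F(L'-1)^2=O(M^6/N^3)$, and then $\E_F|L-1|=O(M^3N^{-3/2})$.
\end{proof}

\subsection{The convex hull of the code}

\begin{lem}\label{hull}
For large $n$ there is a set $A\subset\{\pm1\}^N$ with $\#A\ge2^{N-1}$ such that, for each $F\in A$, some convex combination $v$ of the vectors $(-1)^g$, $g\in RM(n,r)$, satisfies $\sum_x|v_x-\theta F_x|\le1/\theta$.
\end{lem}

\begin{proof}
Take $v=U/L(F)$, where $U=\E_X[L_X(F)X]$. Put
\[
V_x=\E_X\Big[X_x\prod_{y\ne x}(1+\theta X_yF_y)\Big],
\]
and let $F^x$ be $F$ with the sign of coordinate $x$ changed. Expanding the factor of index $x$ gives
\[
U_x-\theta F_xL(F)=(1-\theta^2)V_x,\qquad L(F)-L(F^x)=2\theta F_xV_x .
\]
By Proposition \ref{flat},
\[
\E_F\sum_x|U_x-\theta F_xL(F)|\le\frac N\theta\,\E_F|L-1|=o(1/\theta).
\]
So with probability tending to $1$, this sum is at most $1/(2\theta)$ and $L(F)\ge1/2$.
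\end{proof}

\subsection{End of the proof of Theorem \ref{thm2}}

Suppose that $NL_r(f')\ge t_c$, and put $F'=(-1)^{f'}$. Then $(-1)^g\cdot F'\le c\lambda_r\sqrt N$ for every codeword $g$, and this bound passes to convex combinations. For $F\in A$, Lemma \ref{hull} gives $\theta F\cdot F'\le c\lambda_r\sqrt N+1/\theta$, that is,
\[
F\cdot F'\le\Big(\frac cb+\frac1{b^2\lambda_r^2}\Big)N .
\]
Thus $F'$ is at Hamming distance at least $(1-c/b-o(1))N/2$ from all of $A$.

We count such points by isoperimetry, as in \cite{bs}. Harper's theorem \cite{ha} says that if $\#A\ge\sum_{k\le m}\binom Nk$, then at most $\sum_{k>m+d}\binom Nk$ points are at distance more than $d$ from $A$. With $m=N/2-1$, the number of functions $f'$ is at most
\[
\sum_{k\le(c/(2b)+o(1))N}\binom Nk\le2^{(H_2(c/(2b))+o(1))N}.
\]
The theorem follows since $b$ can be taken arbitrarily close to $1$. \qed

\section{The error correction capability function}\label{capa}

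Theorems \ref{thm1} and \ref{thm2} count the cosets of weight at least $t$. Monotonicity lets us pass to a single weight.

\begin{cor}\label{errors}
\begin{enumerate}
\item[(a)] Let $t=N/2-\lambda\sqrt N/2$ be an integer, with $\lambda_0\le\lambda\le\sqrt{2\log N}$. Then, with absolute implied constants,
\[
\log\eps_1(t)=-Np(\lambda)\big(1+O(e^{-\lambda^2/250})\big)+O(n).
\]
The same formula holds for the logarithm of the proportion of cosets of $RM(n,1)$ of weight exactly $t$.
\item[(b)] For $r=1$ and fixed $0<c<1$, as $n\to\infty$,
\[
\log\eps_1(\lceil t_c\rceil)\sim-\frac{N^{1-c^2}}{c\sqrt{\pi\log N}}.
\]
\item[(c)] For fixed $r\ge2$ and $0<c<1$, uniformly for integers $t_c\le t\le N$,
\[
\eps_r(t)\le2^{-(1-H_2(c/2)-o(1))N}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Let $k$ be the dimension of $RM(n,r)$, and let $t=N/2-\lambda\sqrt N/2$ be an integer in $[0,N]$. Then
\[
P(NL_r(f)\ge t)=2^{k-N}\sum_{m\ge t}\eps_r(m)\binom Nm .
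\]
By Lemma \ref{mono}, the right side is at most $2^k\eps_r(t)$. The entropy bound for binomial coefficients gives $\binom Nt\ge2^Ne^{-\lambda^2}/(N+1)$, and $2^k\ge N+1$. So the term $m=t$ alone contributes at least $e^{-\lambda^2}\eps_r(t)$. Therefore
\begin{equation}\label{sandwich}
2^{-k}P(NL_r(f)\ge t)\le\eps_r(t)\le e^{\lambda^2}P(NL_r(f)\ge t).
\end{equation}

For $r=1$ we have $k=n+1$, and the formula in (a) follows from Theorem \ref{thm1}. The proportion of cosets of weight $t$ is $2^{k-N}\binom Nt\eps_1(t)$, which differs from $\eps_1(t)$ by a factor $e^{O(n)}$.

In (b) we have $\lambda=c\sqrt{2\log N}+O(N^{-1/2})$. The claim follows from (a) and from $p(\lambda)\sim\sqrt{2/\pi}\,e^{-\lambda^2/2}/\lambda$.

For (c), Lemma \ref{mono} allows us to take $t=\lceil t_c\rceil$. Then $\lambda^2=O(n^r)=o(N)$, and the claim follows from (\ref{sandwich}) and Theorem \ref{thm2}.
\end{proof}

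\end{document}
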